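\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{A binomial proof of convergence for the inner iteration of the Newton-GADI method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}
Li, Jiang and Zhang solve the complex continuous-time algebraic Riccati equation by Newton's method, with a general alternating-direction implicit (GADI) iteration inside each step. Their main theorem says that every inner iteration converges to the corresponding Newton iterate. We give a short proof in the usual setting of positive semi-definite coefficients $K,Q$ and a stabilizing Hermitian initial matrix. One identity and the binomial theorem give the inner convergence, and one eigenvector argument passes stability to the next Newton step. We use no Kronecker products and quote no theorem on Lyapunov or Riccati equations. The proof avoids a norm estimate of the original argument that can fail for non-normal matrices, and it also gives the exact convergence factor.

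\medskip
\noindent\textbf{Keywords} Algebraic Riccati equation; Newton method; GADI iteration; Cayley transform.

\section{Introduction}

This note concerns the complex continuous-time algebraic Riccati equation (CARE)
\begin{equation}
A^*X+XA-XKX+Q=0,
\label{eq:CARE}
\end{equation}
with given $A,K,Q\in\bbC^{n\times n}$. In linear-quadratic control, $K=BR^{-1}B^*$ with $R$ positive definite, and $Q$ is the weight on the state. Both $K$ and $Q$ are then Hermitian positive semi-definite. See \cite{LR} for the general theory.

Kleinman \cite{Kleinman} applied Newton's method to \eqref{eq:CARE}, which leads to one Lyapunov equation per step. Smith \cite{Smith} solved such equations through the Cayley transform, and Wachspress \cite{Wachspress} through the alternating-direction implicit (ADI) iteration. With a single shift the two iterations coincide; see \cite{Poloni}, and see \cite{SS} for a recent treatment of ADI as a commuting splitting. Jiang, Su and Zhang \cite{JSZ} introduced the GADI framework, which has an additional parameter $\omega$. Li, Jiang and Zhang \cite{LJZ} combined it with Newton's method. Their main result \cite[Theorem 2.6]{LJZ} asserts that the inner iteration converges at every Newton step, for all shifts $\alpha>0$ and all $0\le\omega<2$.

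The proof in \cite{LJZ} takes the solvability and stability of the Newton steps from the literature. It vectorizes the iteration and expresses its $n^2\times n^2$ iteration matrix as an average of the identity and the ADI matrix. After a similarity transformation, it bounds the norms of two factors by Rayleigh quotients. Zhang and Xun \cite[Theorem 4]{ZX} follow the same route. The last step needs more than stability (Example~\ref{ex:norm}). It can be repaired by computing the spectrum of a Kronecker product, but that repair keeps the vectorization and the quoted theorems.

We work with $n\times n$ matrices throughout. Writing the two half-steps as increments shows at once that GADI is a damped Smith iteration. Its error is therefore a binomial average of geometrically decaying terms. Smith's series supplies the limit and shows that it is positive semi-definite, which is what the next Newton step needs. Beyond elementary linear algebra, we use only the following consequence of Gelfand's formula $\|C^j\|^{1/j}\to\rho(C)$ for a square matrix $C$ \cite[Section 5.6]{HJ}:
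\begin{equation}
\text{for each $r>\rho(C)$ there is a $c$ such that } \|C^j\|\le c\,r^j\quad(j\ge0).
\label{eq:powers}
\end{equation}

The ingredients have known sources. The transform and the series are Smith's. The averaging relation between GADI and ADI appears in vectorized form in \cite{LJZ}, and the increment form of the first half-step is in \cite[Lemma 4]{ZX}. Viewing a damped iteration as Euler's binomial summation is classical \cite{NV}. The stability step is the standard one for Kleinman's iteration \cite[Chapter 9]{LR}. Our contribution is to assemble these into a short, complete proof and to read off the exact rate.

Section~\ref{sec:main} states the schemes, proves the theorem and determines the effect of $\omega$. Section~\ref{sec:examples} contains examples on the norm estimate and on the hypotheses. Section~\ref{sec:conclusion} concludes.

We write $\|\cdot\|$ for the spectral norm, $\Lambda(\cdot)$ for the spectrum, $\rho(\cdot)$ for the spectral radius, and $S^{-*}$ for $(S^*)^{-1}$. The notation $X\ge0$ means that $X$ is Hermitian positive semi-definite. A matrix is \emph{stable} if all its eigenvalues have negative real part, and \emph{positive stable} if they all have positive real part.

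\section{The Newton-GADI method}
\label{sec:main}

\subsection{Iteration schemes}

Given $X_k$, put $A_k=KX_k-A$ and $F_k=X_kKX_k+Q$. The next Newton iterate is defined by
\begin{equation}
A_k^*X_{k+1}+X_{k+1}A_k=F_k.
\label{eq:Newton}
\end{equation}
The GADI scheme of \cite{LJZ} for this equation starts from $X_{k+1,0}=X_k$ and computes, for $\ell=0,1,\dots$,
\begin{equation}
\begin{cases}
(\alpha_kI+A_k^*)X_{k+1,\ell+\frac12}=X_{k+1,\ell}(\alpha_kI-A_k)+F_k,\\[2pt]
X_{k+1,\ell+1}(\alpha_kI+A_k)=X_{k+1,\ell}\,[A_k-(1-\omega_k)\alpha_kI]+(2-\omega_k)\alpha_kX_{k+1,\ell+\frac12}.
\end{cases}
\label{eq:GADI}
\end{equation}
The choice $\omega_k=0$ gives ADI.

\subsection{Convergence analysis}

We first treat a single Lyapunov equation.

\begin{proposition}
\label{prop:inner}
Let $A_k,F_k\in\bbC^{n\times n}$ with $A_k$ positive stable, and let $\alpha_k>0$ and $0\le\omega_k<2$. Then \eqref{eq:Newton} has a unique solution, and \eqref{eq:GADI} converges to it from every starting matrix. If $F_k\ge0$, the solution is positive semi-definite.
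\end{proposition}

\begin{proof}
Write $M,F,\alpha,\omega,Z_\ell$ for $A_k,F_k,\alpha_k,\omega_k,X_{k+1,\ell}$. The matrix $S=\alpha I+M$ is invertible. Set
\[
C=(\alpha I-M)S^{-1},\qquad G=2\alpha S^{-*}FS^{-1},\qquad \tau=1-\omega/2\in(0,1].
\]
Since $2\alpha(M^*X+XM)=S^*XS-(\alpha I-M)^*X(\alpha I-M)$, every matrix $X$ satisfies
\begin{equation}
2\alpha S^{-*}(F-M^*X-XM)S^{-1}=C^*XC+G-X.
\label{eq:identity}
\end{equation}
Subtracting $S^*Z_\ell$ from the first line of \eqref{eq:GADI} and $Z_\ell S$ from the second gives
\[
S^*(Z_{\ell+\frac12}-Z_\ell)=F-M^*Z_\ell-Z_\ell M,\qquad
(Z_{\ell+1}-Z_\ell)S=2\tau\alpha\,(Z_{\ell+\frac12}-Z_\ell).
\]
Hence, by \eqref{eq:identity},
\begin{equation}
Z_{\ell+1}=(1-\tau)Z_\ell+\tau\,(C^*Z_\ell C+G).
\label{eq:damped}
\end{equation}

The eigenvalues of $C$ are $(\alpha-\lambda)/(\alpha+\lambda)$ with $\lambda\in\Lambda(M)$. They have modulus less than $1$ because $\re\lambda>0$. So \eqref{eq:powers} holds with some $r<1$, and the series
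\[
Y=\sum_{j\ge0}(C^j)^*GC^j
\]
converges. Its sum satisfies $Y=C^*YC+G$, so it solves \eqref{eq:Newton} by \eqref{eq:identity}. If $F\ge0$, then $G\ge0$ and $Y\ge0$.

By \eqref{eq:damped}, the error $E_\ell=Z_\ell-Y$ obeys $E_{\ell+1}=(1-\tau)E_\ell+\tau C^*E_\ell C$. The binomial theorem now gives
\begin{equation}
\|E_\ell\|=\Bigl\|\sum_{j=0}^{\ell}\binom{\ell}{j}(1-\tau)^{\ell-j}\tau^j\,(C^j)^*E_0C^j\Bigr\|
\le c^2(1-\tau+\tau r^2)^\ell\,\|E_0\|\longrightarrow0.
\label{eq:binomial}
\end{equation}
Finally, any solution of \eqref{eq:Newton}, taken as $Z_0$, generates a constant sequence and so equals $Y$.
\end{proof}

\begin{thm}
\label{thm:main}
For the CARE \eqref{eq:CARE}, let $K\ge0$ and $Q\ge0$, and let $X_0$ be Hermitian with $A-KX_0$ stable. Let $\alpha_k>0$ and $0\le\omega_k<2$ for all $k$. Then, for every $k\ge0$, the matrix $A_k$ is positive stable, \eqref{eq:Newton} has a unique solution $X_{k+1}$, and the iterates $X_{k+1,\ell}$ of \eqref{eq:GADI} converge to $X_{k+1}$ as $\ell\to\infty$.
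\end{thm}

\begin{proof}
Suppose that $X_k$ is Hermitian and $A_k$ is positive stable, as is the case for $k=0$. Then $F_k\ge0$, and Proposition~\ref{prop:inner} gives the unique solution $Y=X_{k+1}\ge0$ and the convergence. To continue the induction, we show that $A_{k+1}$ is positive stable.

Put $D=Y-X_k$, so that $A_{k+1}=A_k+KD$. By \eqref{eq:Newton},
\[
A_{k+1}^*Y+YA_{k+1}=Q+(Y-D)K(Y-D)+DKY+YKD=Q+YKY+DKD.
\]
If $A_{k+1}v=\lambda v$ with $v\ne0$ and $\re\lambda\le0$, then
\[
0\ge2(\re\lambda)\,v^*Yv\ge(Dv)^*K(Dv).
\]
As $K\ge0$, this forces $KDv=0$. Thus $A_kv=\lambda v$, contradicting the positive stability of $A_k$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 2.6]{LJZ}. That statement assumes that $(A,K)$ is stabilizable and $(A,Q)$ is detectable. It takes $K,Q\ge0$ from the control setting of that paper, and the stabilizing $X_0$ from the form of Kleinman's theorem quoted there \cite[Theorem 2.1]{LJZ}. None of these three standing assumptions can be omitted (Example~\ref{ex:hyp}). Given them, stabilizability is automatic and detectability is not needed.

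Proposition~\ref{prop:inner} also applies to any other $X_k$ for which $A_k$ is positive stable, such as one obtained from a truncated inner iteration. Positive stability is the only property of $A_k$ that the proof in \cite{LJZ} invokes.
\end{remark}

\subsection{Parameter selection}

Nothing in this subsection or the next section is needed for Theorem~\ref{thm:main}. Let $T_k(\alpha_k,\omega_k)$ be the linear map $E_\ell\mapsto E_{\ell+1}$. After vectorization it is the iteration matrix of \cite{LJZ}.

\begin{corollary}
\label{cor:rate}
Under the assumptions of Proposition~\ref{prop:inner},
\[
\rho\bigl(T_k(\alpha_k,\omega_k)\bigr)=\frac{\omega_k}{2}+\Bigl(1-\frac{\omega_k}{2}\Bigr)\max_{\lambda\in\Lambda(A_k)}\left|\frac{\alpha_k-\lambda}{\alpha_k+\lambda}\right|^2 .
\]
For fixed $\alpha_k$, this is strictly increasing in $\omega_k\in[0,2)$.
\end{corollary}

\begin{proof}
The right-hand side equals $q=1-\tau+\tau\rho(C)^2$. Apply \eqref{eq:binomial} to an eigenvector $E_0$ of $T_k$, take $\ell$-th roots, and let $\ell\to\infty$ and then $r\downarrow\rho(C)$. This shows that every eigenvalue has modulus at most $q$. Conversely, choose $w\ne0$ with $C^*w=\mu w$ and $|\mu|=\rho(C)$. Then $T_k$ maps $ww^*$ to $q\,ww^*$. Monotonicity follows from $\rho(C)<1$.
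\end{proof}

\begin{remark}
At a fixed shift, ADI thus has the smallest spectral radius among the schemes \eqref{eq:GADI}, and case (ii) of \cite[Theorem 2.7]{LJZ} cannot occur. This concerns the worst-case asymptotic rate, not the iteration count of a particular run.

The shift $\alpha_k=\|A_k\|$ recommended in \cite[Theorem 2.9]{LJZ} keeps its justification. Let $a>0$ be the least real part of an eigenvalue of $A_k$. Since $|\lambda|\le\|A_k\|$ and $\re\lambda\ge a$ on $\Lambda(A_k)$,
\[
\rho(C)^2\le\frac{\|A_k\|^2-2\alpha_ka+\alpha_k^2}{\|A_k\|^2+2\alpha_ka+\alpha_k^2},
\]
and this is the bound minimized there.
\end{remark}

\section{Examples}
\label{sec:examples}

Both examples are exact computations.

\begin{example}
\label{ex:norm}
Take $n=2$, $K=Q=I$, $X_0=0$ and $\alpha_0=1$, with
\[
A_0=-A=\begin{pmatrix}1&4\\0&1\end{pmatrix},
\qquad\text{so that}\qquad
C=\begin{pmatrix}0&-2\\0&0\end{pmatrix}.
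\]
All hypotheses of Theorem~\ref{thm:main} and of \cite[Theorem 2.6]{LJZ} hold. The proof in \cite{LJZ} asserts that the factor $I\otimes C^*$ has norm less than $1$, but its norm is $2$. The faulty step bounds $x^*(A_0+A_0^*)x$ from below, for unit vectors $x$, by twice the least real part of an eigenvalue of $A_0$. Here that bound is $2$, whereas $A_0+A_0^*$ has the eigenvalue $-2$.

Our argument involves only the decay of the powers of $C$. Since $C^2=0$, it gives
\[
X_1=G+C^*GC=\begin{pmatrix}1/2&-1\\-1&9/2\end{pmatrix},
\]
with convergence factor $\omega_0/2$.
\end{example}

\begin{example}
\label{ex:hyp}
Let $n=1$ and let the data be real. If $A_k<0$ and $\alpha_k\ne-A_k$, then $|C|>1$, and \eqref{eq:damped} multiplies the error by $1-\tau+\tau C^2>1$. The inner iteration then diverges unless $X_k=X_{k+1}$. In each row below, $(A,K)$ is stabilizable and $(A,Q)$ is detectable, because $K$ and $Q$ are nonzero scalars. Exactly one standing assumption fails, and the iteration diverges at the step $k$ shown.
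\[
\begin{array}{l|cccc|cccc}
\text{failing assumption}&A&K&Q&X_0&k&A_k&X_k&X_{k+1}\\ \hline
Q\ge0&0&1&-3&1&1&-1&-1&1\\
K\ge0&0&-1&3&-1&1&-1&1&-1\\
A-KX_0\text{ stable}&1&1&6&1/2&0&-1/2&1/2&-25/4
\end{array}
\]
In the last row, $X_0=1/2$ is the value produced by Step 1 of \cite[Algorithm 1]{LJZ}. That initialization, as printed, therefore cannot replace the assumption that $X_0$ is stabilizing.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

For $K,Q\ge0$ and a stabilizing Hermitian $X_0$, every inner iteration of the Newton-GADI method converges to the exact Newton iterate, for all $\alpha_k>0$ and $0\le\omega_k<2$. The reason is that GADI forms binomial averages of Smith's iterates, and the same observation gives its exact convergence factor. Convergence of the outer iteration when the inner one is stopped early is a separate question, which we have not addressed.

\end{document}
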